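\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\E}{\mathbb{E}}

\title{Private Hyperparameter Tuning\\ without Advanced Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing hyperparameters on private data consumes privacy budget. Ding and Wu gave a tuning algorithm whose additional privacy loss is $\tilde O(\sqrt n)\varepsilon_0$, where $n$ measures the gained utility and $\varepsilon_0$ is the cost of one test. Their proof rests on the advanced composition theorem. In this paper, we replace that theorem by the inequality $p(1-p)\le 1/4$ and a count of walks. Pairing failed tests with later successful ones shows that the search stops after polylogarithmically many rounds with high probability, so the costs of the rounds can simply be added. The proof is self-contained, applies to every $\varepsilon_0>0$, and improves $\sqrt n$ to a power of $\log n$. One further argument removes the extra failure probability that advanced composition also requires, and gives the guarantee with exactly the stated $\delta$.
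\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{DMNS,DR} must account for every use of the training data, including the runs made to choose hyperparameters. Charging for each run makes the loss grow with the number of candidates. Liu and Talwar~\cite{LT} and Papernot and Steinke~\cite{PS} avoid this growth by randomizing the number of private runs. Ghazi et al.~\cite{GKKKMZ} extend that approach to ex-post privacy~\cite{LNRWW}, in which the loss may depend on the output. Ding and Wu~\cite{DW} instead score all candidates and raise a utility threshold by noisy tests, doubling the step after a success and halving it after a failure (Algorithm~\ref{alg}). Their main theorem states that this algorithm is
\[
\Bigl(\varepsilon+\tilde O\bigl(\sqrt{(u^*-u_0)/g}\,\bigr)\varepsilon_0,\ \delta\Bigr)\text{-DP},
\]
where $u^*-u_0$ is the accumulated utility and $g$ is the granularity.

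Their proof, the only one we know, shows that each round is $\varepsilon_0$-DP and that gaining $n$ units takes $O(n)$ rounds. The square root then comes from advanced composition~\cite{DRV}. The standard proofs of that theorem estimate the expected privacy loss and apply martingale concentration, or bound, compose and convert R\'enyi divergences~\cite{BS,Steinke}. This route also leaves two terms that are absent from the statement. One is an extra failure probability $\delta'$. The other is a loss of order $n\varepsilon_0(e^{\varepsilon_0}-1)$, which fits the stated bound only when $\varepsilon_0=\tilde O(n^{-1/2})$.

In this paper, we show that adding the losses is enough, because long searches are very unlikely. The proof 1) pairs the rounds to compare the search with fair coin tosses and 2) counts the possible sequences of tosses. This already gives the theorem in the form reached by the original argument, with $\delta+\delta'$, and does so for all $\varepsilon_0$. A separate step, which has no counterpart in the original argument, removes $\delta'$. Table~\ref{tab} summarizes the analyses.

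\begin{table}[!ht]
\centering\small
\caption{Analyses of Algorithm~\ref{alg} for a gain of at most $n\ge2$ units.}
\label{tab}
\begin{tabular}{cccc}
\toprule
Analysis & Tool & Additional privacy loss & Failure prob.\\
\midrule
Ding and Wu~\cite{DW} & Advanced composition &
$O\bigl(\sqrt{n\log(1/\delta')}+n(e^{\varepsilon_0}-1)\bigr)\varepsilon_0$ & $\delta+\delta'$\\
Part (a) below & Pairing and counting & $O\bigl(\log^2 n\,\log(n/\delta')\bigr)\varepsilon_0$ & $\delta+\delta'$\\
Part (b) below & Also shortening & $O(\log^4 n)\,\varepsilon_0$ & $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[!ht]
\caption{The tuning algorithm of~\cite{DW}, written with $u=u_0+gx$ and $step=a$}
\label{alg}
\KwIn{Ordered candidates $\mathcal S$; training set $\mathcal D$; validation set; number of parts $k$; $\varepsilon,\varepsilon_0>0$; $\delta,g\in(0,1)$; $u_0\in[0,1)$.}
\KwOut{A candidate $s^*$ and a model $\theta^*$.}
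Split $\mathcal D$ into $k$ parts. For each $s\in\mathcal S$, train one model on each part, and let $u_s\in[0,1]$ be their mean validation accuracy\;
$(x,a)\leftarrow(0,1)$ and $s^*\leftarrow\emptyset$\;
\While{$a\ne0$ and $u_0+gx<1$}{
  Draw independent $\rho\sim{\rm Lap}(2/(k\varepsilon_0))$ and $\gamma_s\sim{\rm Lap}(4/(k\varepsilon_0))$ for $s\in\mathcal S$\;
  \eIf{$u_s+\gamma_s\ge u_0+g(x+a)+\rho$ for some $s$}{
    $s^*\leftarrow$ the first such $s$, and $(x,a)\leftarrow(x+a,2a)$\tcp*{Success $\up$}
  }{
    $a\leftarrow\lfloor a/2\rfloor$\tcp*{Failure $\dn$}
  }
}
$\theta^*\leftarrow{\rm PrivateTrain}(\mathcal D,s^*,\varepsilon,\delta)$\;
\end{algorithm}

\section{Privacy of the Doubling Step by Pairing}
Several of our ingredients are classical. A single round is AboveThreshold~\cite{DNRRV} applied to subsample-and-aggregate scores~\cite{NRS}, and we reproduce the usual noise-shifting proof for it~\cite{DR,BGGHS}. Random walks have long been used to analyze noisy search~\cite{FRPU}, and the view of tests as coins with monotone biases is that of Karp and Kleinberg~\cite{KK}. Counting walks with a sine function comes from the gambler's ruin problem~\cite[Ch.~XIV]{Feller}. Charging an unlikely excess of costly rounds to the failure probability is also familiar (see, e.g.,~\cite{CL}). The new steps are the pairing and the shortening.

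We use the setting of~\cite{DW}. Neighbouring training sets differ in one record, which affects only one of the $k$ parts, and the validation set is fixed. PrivateTrain is $(\varepsilon,\delta)$-DP for each fixed value of $s^*$, with any default used for $\emptyset$. We write $P,P'$ for probabilities on neighbours $\mathcal D,\mathcal D'$.

The gain $x^*=(u^*-u_0)/g$ is the final value of $x$, so it is random. We say that the algorithm is \emph{$(\bar\varepsilon,\bar\delta)$-DP up to gain $n$} if
\[
P(E)\le e^{\bar\varepsilon}P'(E)+\bar\delta
\]
for all neighbours and all events $E\subseteq\{x^*\le n\}$ determined by $(x^*,s^*,\theta^*)$. This covers both readings of a bound in terms of $u^*$. If $n$ is an a priori bound on the gain, it gives ordinary DP. If $E\subseteq\{x^*=n\}$, it charges for the gain actually realized.

\begin{theorem}
Let $\varepsilon,\varepsilon_0>0$, $\delta,g\in(0,1)$ and $u_0\in[0,1)$. Let $n\ge0$ be an integer and $L=\lceil\log_2(n+2)\rceil$. Up to gain $n$, Algorithm~\ref{alg} is
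\begin{itemize}
\item[(a)] $(\varepsilon+R\varepsilon_0,\ \delta+\delta')$-DP for every $\delta'\in(0,1)$, where $R=\lceil 6L^3+2L^2\ln(1/\delta')\rceil$;
\item[(b)] $(\varepsilon+50L^4\varepsilon_0,\ \delta)$-DP.
\end{itemize}
\end{theorem}

Since $L^4=O(\sqrt{n+1})$, part (b) implies the theorem of~\cite{DW} for all parameters. (The $+1$ matters only at gain zero, where one test is still performed.)

\begin{proof}[Proof of (a)]
Fix the random choices in line 1, taking them equal on $\mathcal D$ and $\mathcal D'$. It suffices to prove each part of the theorem for these choices and then average. We now have $|u_s-u'_s|\le1/k$ for all $s$. Call $x+a$ the \emph{threshold} of a round, and let $T$ be the number of rounds.

\smallskip\noindent\emph{Adding the losses.}
Fix a threshold, and suppose that some noise values select $s$ on $\mathcal D$. Raise $\rho$ by $1/k$ and $\gamma_s$ by $2/k$. The new values select $s$ on $\mathcal D'$, since earlier candidates still fail and $s$ still passes. Likewise, raising only $\rho$ preserves a failed round. Each of the two shifts changes the noise density by a factor of at most $e^{\varepsilon_0/2}$. Earlier answers determine each threshold, so multiplying over the rounds gives
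\begin{equation}\label{eq:add}
P(\omega)\le e^{\varepsilon_0T(\omega)}P'(\omega)
\end{equation}
for every complete sequence $\omega$ of answers (selected candidates or failures).

\smallskip\noindent\emph{Pairing.}
On $\mathcal D$, a round with threshold $y$ succeeds with a probability $p(y)$ that is nonincreasing in $y$. Give a success $\up$ the \emph{weight} $p(y)$ and a failure $\dn$ the weight $1-p(y)$. A \emph{path} is a word in $\up,\dn$ that the loop can follow from the start without stopping and without $x$ exceeding $n$. Its probability is the product of its weights. Successes on a path use steps at most $n<2^L$, so every letter moves the step between $a$ and $2a$ for one of the $L$ values $a=1,2,4,\dots,2^{L-1}$.

For a fixed $a$, these letters alternate as $\up_1,\dn_1,\up_2,\dn_2,\dots$. Pair $\dn_i$ with $\up_{i+2}$ whenever the latter exists. If $\dn_i$ occurs at position $x$, its threshold is $y=x+2a$. The letter $\up_{i+1}$ advances the position by $a$, so $\up_{i+2}$ has threshold at least $y$. The weights in the pair therefore multiply to at most
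\[
(1-p(y))\,p(y)\le1/4.
\]
For each $a$, only the first two successes and the last two failures can be unpaired. Hence a path of length $t$ has at least $(t-4L)/2$ disjoint pairs, and probability at most $2^{4L-t}$.

\smallskip\noindent\emph{Counting.}
Along a path, $j=1+\log_2 a$ performs a $\pm1$ walk in $\{1,\dots,L+1\}$ starting at $1$. Put $\alpha=\pi/(L+2)$ and $f(j)=\sin j\alpha$. Then $f(j-1)+f(j+1)=2f(j)\cos\alpha$ and $f(0)=f(L+2)=0$. By induction, the sum of $f(\text{endpoint})$ over all such walks of length $t$ is $(2\cos\alpha)^tf(1)$. Each term is at least $f(1)$. Using $\cos\alpha\le e^{-\alpha^2/2}$ and $\alpha\ge1/L$, we get
\begin{equation}\label{eq:count}
\#\{\text{paths of length }t\}\le(2\cos\alpha)^t\le2^te^{-t/(2L^2)}.
\end{equation}

If $x^*\le n$ and $T>R$, the first $R$ rounds form a path. This has probability at most $2^{4L}e^{-R/(2L^2)}\le\delta'$. Finally, \eqref{eq:add} and the privacy of PrivateTrain give, for $E\subseteq\{x^*\le n\}$,
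\[
P(E)\le\delta'+\sum_{\omega:\,T(\omega)\le R}P(\omega)\bigl(e^\varepsilon P'(E\mid\omega)+\delta\bigr)
\le e^{\varepsilon+R\varepsilon_0}P'(E)+\delta+\delta'.\qedhere
\]
\end{proof}

To remove $\delta'$, we show that long runs remain unlikely after conditioning on the result of the search, however rare that result is.

\begin{proof}[Proof of (b)]
Keep the notation above, and fix $m\le n$ with $q=P(x^*=m)>0$. Consider a run of $t+1$ rounds that ends at $m$, viewed as a path of length $t$ followed by a stopping letter. We bound its probability in terms of $q$ by constructing a short run with the same end.

\smallskip\noindent\emph{Shortening.}
Write the path as $U\up V$, cutting at the first success of weight less than $1/2$. If there is no such success, let $U$ be the whole path. A \emph{valley of size $a$} is a consecutive $\dn\up$ that takes the step from $2a$ to $a$ and back. While $U$ or $V$ contains two valleys of the same size $a$, separated by a possibly empty word $B$, apply the corresponding rule:
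\begin{align*}
\text{in }U:&\quad \dn\up\,B\,\dn\up\ \longmapsto\ \up\dn\,B
&&\text{(transpose the first valley, delete the second)},\\
\text{in }V:&\quad \dn\up\,B\,\dn\up\ \longmapsto\ B\,\up\dn
&&\text{(delete the first valley, transpose the second)}.
\end{align*}
Started with step $2a$, each of $\dn\up$, $\up\dn$ and $B$ restores that step. The first adds $a$ to $x$ and the second adds $2a$. Thus $U$ and $V$ keep their initial and final states. Steps stay positive and $x$ never decreases, so the result is again a path.

When no rule applies, every surviving letter has at least half its original weight:
\begin{itemize}
\item In $U$, the thresholds of successes are at most the final position of $U$. That position is the threshold of its original last success, so these weights are at least $1/2$. Failures never lose weight, since a rewriting raises the thresholds in $B$ by $a$ and that of the transposed failure by $4a$.
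\item In $V$, all thresholds exceed that of the cutting success, so failures have weight above $1/2$. Successes never lose weight, since a rewriting lowers the thresholds in $B$ by $a$ and preserves that of the transposed success.
\end{itemize}
The cutting success and the stopping letter keep their weights.

Now $U$ and $V$ have at most $L$ valleys each, so each consists of at most $L+1$ blocks $\up^i\dn^j$ with $i,j\le L$. The new path therefore has length $K\le4L(L+1)+1\le9L^2$. Let $w$ be the product of the original weights of the $K$ surviving letters and the stopping letter. The new run ends at $m$, so $q\ge2^{-K}w$. The deleted letters include at least $(t-4L)/2-K$ whole pairs of the original path. Hence the original run has probability at most
\[
2^{4L+2K-t}\,w\le2^{4L+3K-t}\,q\le2^{31L^2-t}\,q.
\]

\smallskip\noindent\emph{Averaging.}
By \eqref{eq:count}, with at most two choices for the stopping letter,
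\[
P(T=t+1\mid x^*=m)\le2^{32L^2}e^{-t/(2L^2)}\le e^{-(t-45L^4)/(2L^2)}.
\]
Write $\E$ for expectation under $P$. Since $\sum_{i\ge1}ie^{-\beta i}=(2\sinh(\beta/2))^{-2}\le\beta^{-2}$ for $\beta>0$, we obtain
\[
\E[T\mid x^*=m]\le45L^4+1+4L^4\le50L^4.
\]
Given the word of a run, $s^*$ is the answer of its last success, whose threshold is $m$ (and $s^*=\emptyset$ if $m=0$). Its conditional law thus depends only on $m$, so $s^*$ and $T$ are independent given $x^*$. For each possible value $o=(m,s)$ of $(x^*,s^*)$, summing \eqref{eq:add} and applying Jensen's inequality gives
\begin{equation}\label{eq:pure}
P'(o)\ge P(o)\,\E\bigl[e^{-\varepsilon_0T}\mid o\bigr]\ge P(o)\,e^{-50L^4\varepsilon_0}.
\end{equation}
Finally, summing over these values with $m\le n$,
\[
P(E)\le\sum_oP(o)\bigl(e^\varepsilon P'(E\mid o)+\delta\bigr)
\le e^{\varepsilon+50L^4\varepsilon_0}P'(E)+\delta.\qedhere
\]
\end{proof}

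\noindent\textbf{Discussion.}
The loop maintains $a\le x+1$ and starts each round with $x<(1-u_0)/g$, so $x^*\le\lceil2(1-u_0)/g\rceil$ always holds. Part (b) therefore gives ordinary $(\varepsilon+O(\log^4(2/g))\varepsilon_0,\delta)$-DP with no condition on the outcome. Taking $n=m$ in \eqref{eq:pure} shows also that the result of the search satisfies pure ex-post DP~\cite{LNRWW}, with loss $O(\log^4(x^*+2))\varepsilon_0$.

Ding and Wu observed a nearly logarithmic number of rounds in simulations. Pairing and counting prove a polylogarithmic bound on every input, using only the monotonicity of $p$. We have not optimized the exponents or constants, and for moderate gains such as $n=100$ the original accounting gives smaller numbers. Their worst-case count also remains available. There are at most $n$ successes and $n+1$ failures, so by \eqref{eq:add} either coefficient of $\varepsilon_0$ in the theorem may be replaced by $2n+1$.

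\section{Conclusion}
We have proved the privacy guarantee of Ding and Wu's tuning algorithm without advanced composition, martingales or divergences. Pairing failures with successes shows that the doubling step makes the search short, after which the losses of the rounds only need to be added. The resulting additional loss is polylogarithmic in the gained utility, holds for every $\varepsilon_0$, and requires no failure probability beyond that of the final training run.

\end{document}
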